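# Random Knapsack in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact algorithms for random 0/1 knapsack instances with $n$ items, where the capacity is a constant fraction of the expected total weight and real arithmetic has unit cost. Beier and Vöcking gave a core algorithm with expected running time $n\,\mathrm{polylog}(n)$ on uniformly random instances and $(n/\delta)\,\mathrm{polylog}(n/\delta)$ on $\delta$-correlated instances.

We improve both bounds with a deterministic algorithm that always returns an optimal solution. On uniformly random instances its expected running time is $O(n)$, which is best possible. On $\delta$-correlated instances with $\exp(-n^{1/5})\le\delta\le1$, it is $O(n)+(n/\delta)^{0.47+o(1)}$. In the same range, a randomized variant with superpolynomially small error probability has expected running time $O(n)+(n/\delta)^{0.38+o(1)}$.

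## 1 Introduction

An instance of the 0/1 knapsack problem consists of weights $w_1,\dots,w_n$, profits $p_1,\dots,p_n$ and a capacity $B$. The task is to

$$\text{maximize }\sum_i p_ix_i\quad\text{subject to}\quad\sum_i w_ix_i\le B,\qquad x\in\{0,1\}^n.$$

We consider the two input distributions of Beier and Vöcking [3]. In both, the items are independent and $w_i$ is uniform in $[0,1]$. In a *uniformly random* instance, $p_i$ is uniform in $[0,1]$ and independent of $w_i$. In a *$\delta$-correlated* instance, $p_i-w_i$ is uniform in $[-\delta/2,\delta/2]$ and independent of $w_i$. Throughout, we assume

$$\beta_0\le B/n\le\tfrac12-\beta_0,\qquad \exp(-n^{1/5})\le\delta\le1 \tag{1}$$

for a constant $\beta_0>0$. The algorithms know the distribution, and arithmetic operations and comparisons on reals have unit cost.

Core algorithms, introduced by Balas and Zemel [1], solve the fractional relaxation and then look for the best exchange among a few borderline items. Lueker [12] bounded the expected integrality gap of uniformly random instances by $O(\log^2n/n)$. Goldberg and Marchetti-Spaccamela [8] enumerated only exchanges of small loss and obtained polynomial time with any fixed success probability below one. Counting such exchanges is also the basis of later polynomial bounds for branch-and-bound on random integer programs [5, 7].

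The first polynomial bound on the *expected* running time is due to Beier and Vöcking [2], who analyzed the algorithm of Nemhauser and Ullmann [13]. In [3] they applied that algorithm to the core. This gave the bounds $n\,\mathrm{polylog}(n)$ and $(n/\delta)\,\mathrm{polylog}(n/\delta)$, which to our knowledge are still the best known. In experiments that combine loss and dominance filters with two lists, they observed sublinear growth in the work spent on the core [3]; see also [4]. Their analysis does not account for this.

For Subset Sum, Howgrave-Graham and Joux [10] improved on the two-list method of Horowitz and Sahni [9] for random inputs by representing each solution in many ways. There are now worst-case improvements as well [11, 14], and Salas [16] gave a deterministic improvement for inputs with distinct subset sums. These bounds are exponential in the number of items. A knapsack core has about $\log^2(n/\delta)$ items, so bounds of this form give only quasipolynomial time.

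**Our contribution.** Under assumption (1), we prove the following bounds on the expected running time.

| Instances | Beier and Vöcking [3] | This paper |
|---|---|---|
| uniformly random | $n\,\mathrm{polylog}(n)$ | $O(n)$ (Theorem 4) |
| $\delta$-correlated | $(n/\delta)\,\mathrm{polylog}(n/\delta)$ | $O(n)+(n/\delta)^{0.47+o(1)}$ (Theorem 8) |
| $\delta$-correlated, error allowed | as above | $O(n)+(n/\delta)^{0.38+o(1)}$ (Theorem 9) |

The first two results are deterministic and always give an optimal solution. The third is randomized, with error probability smaller than every fixed power of $\delta/n$. Thus exact solution takes expected linear time for all $\delta\ge n^{-1.12}$, and for all $\delta\ge n^{-1.63}$ if this error is allowed. At $\delta=1/n$, for instance, the previous bound is roughly quadratic. The $o(1)$ terms decay slowly, and we make no claim about practical performance.

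The main tool is a bound on the integrality gap *conditioned on the losses of the items*. Roughly, if $\Phi$ exchanges fit into a given loss budget, then the gap exceeds that budget with probability at most $(n/\delta)/\Phi$. So an expensive search is needed only with correspondingly small probability. We combine this with a version of the representation technique whose cost is governed by the losses rather than by the number of core items.

**Outline.** Section 2 defines the core and proves the bound on the gap. Section 3 gives the linear-time algorithm for uniformly random instances. Section 4 describes a faster search of the core, which Section 5 analyzes for $\delta$-correlated instances. Four elementary integrals are estimated in the Appendix.

## 2 Tools and Techniques

We treat both distributions together by writing $p_i=\kappa w_i+\delta v_i$, with $(w_i,v_i)$ uniform in a unit square $\Omega$. For uniformly random instances, $\kappa=0$, $\delta=1$ and $\Omega=[0,1]^2$. For correlated instances, $\kappa=1$ and $\Omega=[0,1]\times[-\frac12,\frac12]$. Put

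$$M=n/\delta,\quad L=\ln M,\quad H=L^{1.02},\quad \Delta=L^{1.9},\quad\gamma_0=L^{1.99},\quad D=L^{2.01}.$$

We assume that $n$ is sufficiently large. All estimates are uniform over (1), and constants may depend on $\beta_0$. Note that $D^2=o(n)$. We write $X\lesssim Y$ for $X\le M^{o(1)}Y$, so every factor $\exp(o(L))$ is absorbed. A quantity is *negligible* if it is $O(M^{-C})$ for every fixed $C$. For numbers $y_i$ indexed by items, $y(S)$ means $\sum_{i\in S}y_i$.

### 2.1 The core problem

If all items of positive profit fit into the knapsack, we output them. Otherwise, imagine inserting the items in order of decreasing $p_i/w_i$, or equivalently of decreasing *slope* $v_i/w_i$. The first item $b$ that does not fit is the *break item*, and the preceding items form the *break solution*. Both can be found in worst-case time $O(n)$ by weighted selection [1].

Let $s=v_b/w_b$ and $r=p_b/w_b=\kappa+\delta s>0$. Let $W(s)$ be the total weight of the items with slope larger than $s$. The *core stripe* is
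$$\{(w,v)\in\Omega:|v-sw|\le D/n\},$$
and the *core* consists of the items in it. Let $a$ be the largest first coordinate of a point of the stripe. We define the scaled *loss* and *signed weight* of item $i$ by
$$\ell_i=n|v_i-sw_i|=M|p_i-rw_i|,\qquad u_i=\pm w_i/a,$$
with the minus sign for items in the break solution. Further, let
$$t=(B-W(s))/a\in[0,1],\qquad \omega=Mra.$$

We identify a solution with the set $S$ of items on which it differs from the break solution. It is feasible if and only if $u(S)\le t$. Its profit exceeds that of the break solution by $ra\,u(S)-\ell(S)/M$, and the fractional optimum does so by $rat$. As in [8], the problem is therefore to minimize the *defect*

$$\operatorname{def}(S)=\ell(S)+\omega\,(t-u(S))\qquad\text{subject to }u(S)\le t. \tag{2}$$

Let $\Gamma$ be the smallest defect of a feasible subset of the core. Items outside the core have loss greater than $D$. Hence, if $\Gamma\le D$, a feasible set of defect $\Gamma$ is globally optimal, and $\Gamma/M$ is the integrality gap.

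### 2.2 Properties of the core

The stripe depends on the items in it. We remove this dependence once and for all.

Let $a_0(s)=\max\{w:(w,sw)\in\Omega\}$. The slope of a random item has density $a_0(s)^2/2$. For a fixed argument $s$, the function $m(s)=\mathbf E[W(s)]/n$ has derivative $-a_0(s)^3/3$. It decreases from $\frac12$ to $0$ on the range of slopes, which is $(0,\infty)$ in the uniform model and $\mathbb R$ in the correlated model. By (1), the solution $s^*$ of $m(s^*)=B/n$ lies in a fixed compact subset of this range. Put
$$\mathcal S=[s^*-L/\sqrt n,\ s^*+L/\sqrt n].$$

The *ideal model* is defined as follows. Fix $s\in\mathcal S$ with $r>0$, and fix $t,u_b\in[0,1]$. The losses of the core items other than $b$ form a Poisson process of rate $\rho=2a$ on $[0,D]$. Their signed weights are uniform in $[-1,1]$, independent of each other and of the losses.

There are constants $\rho_0>0$ and $\delta_0\in(0,1)$ such that, for all these choices,

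$$\rho_0\le\rho\le2,\qquad \omega=O(M),\qquad\text{and}\quad\omega=\Theta(M)\text{ if }\delta\le\delta_0. \tag{3}$$

**Lemma 1.** *Let $F$ be a function of $s,t,u_b$ and the set of pairs $(\ell_i,u_i)$ of the other core items, with $0\le F\le M^{O(1)}$. Put $F=0$ if all items of positive profit fit. Then*
$$\mathbf E[F]\le O(L)\sup_{s,t,u_b}\mathbf E_{\rm ideal}[F]+\text{negligible}.$$

*Proof.* At the left and right endpoints of $\mathcal S$, the mean of $W$ is respectively above and below $B$ by at least a constant times $L\sqrt n$. By Hoeffding's inequality, $s\notin\mathcal S$ has negligible probability. The stripe defined by any fixed item has area at most $2D/n$. By Chernoff's bound and a union bound over the items, it is also negligibly likely that the core has more than $10D$ items besides $b$. We discard these two events.

By symmetry, what remains is $n$ times the contribution of the event $b=n$. Condition on item $n$. Its slope $s$ lies in $\mathcal S$ with probability at most $L/\sqrt n$. Condition further on the items in its stripe, of which there are at most $10D$ others, and on the indices of the items above the stripe.

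The event $b=n$ requires $W(s)>B-1$, and hence at least $\beta_0n/2$ items above the stripe. These items are independent and uniform in a region of area at least $m(s)-o(1)\ge\beta_0/2$. So their weights have densities at most $2/\beta_0$. A sum of $\nu$ independent variables with densities at most $C$ has density at most $C\sqrt{2/\nu}$ [15]. Thus $t=(B-W(s))/a$ has conditional density $O(1/\sqrt n)$. The conditional contribution is therefore at most $O(1/\sqrt n)\int_0^1F\,dt$.

It remains to average over the other items in the stripe. The stripe, of area $\alpha$ say, is contained in the parallelogram
$$\Pi=\{(w,v):0\le w\le a,\ |v-sw|\le D/n\}.$$
They differ only where $\Pi$ crosses a horizontal side of $\Omega$. Whenever this happens, $|s|$ is bounded away from zero, so $|\Pi|-\alpha=O(D^2/n^2)$.

An unordered configuration of $i\le10D$ points in the stripe has density at most $n^ie^{-\alpha(n-1-i)}$. For a Poisson process of intensity $n$ on $\Pi$, its density is $n^ie^{-n|\Pi|}$. The ratio is at most $\exp(O(D^2/n))=O(1)$. In the coordinates $(\ell,u)$, this Poisson process is the ideal model. The factors multiply to $n\cdot(L/\sqrt n)\cdot O(1/\sqrt n)=O(L)$. □

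From now on we work in the ideal model unless stated otherwise. A core item other than $b$ is *light* if its loss is at most $H$. The remaining core items, including $b$, are *heavy*. Let $I$ be the set of light items and $k=|I|$. Not counting $b$, we call the losses *regular* if

- there are at most $10D$ of them, and $k\le10H$;
- at least $\rho_0H/2$ of them lie in $(H,2H]$;
- between $\rho_0L^{1.004}/2$ and $10L^{1.004}$ of them lie in $[0,L^{1.004}]$.

By Poisson tail bounds, irregular losses have negligible probability.

For $K\subseteq I$ and $\lambda\ge0$, let $Z_K(\lambda)=\prod_{i\in K}(1+e^{-\lambda\ell_i})$, and write $Z=Z_I$. Expanding the product gives the standard estimate

$$|\{S\subseteq K:\ell(S)\le x\}|\le e^{\lambda x}Z_K(\lambda). \tag{4}$$

Let $\Lambda$ be the set of multiples of $L^{-1.015}$ in $(0,L^{-0.96}]$, and define
$$\Phi(\gamma)=\min_{\lambda\in\Lambda}e^{\lambda\gamma}Z(\lambda),\qquad \varepsilon(\gamma)=\min\{1,M/\Phi(\gamma)\}.$$
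By (4), at most $\Phi(\gamma)$ sets of light items have loss at most $\gamma$. We will often use that $e^{O(\lambda\Delta)}\lesssim1$ for $\lambda=O(L^{-0.96})$, and that $\varepsilon(\gamma)\le(M/\Phi(\gamma))^c$ for every $c\in[0,1]$.

### 2.3 The integrality gap given the losses

**Lemma 2.** *For regular losses and $\gamma_0\le\gamma\le D$,*
$$\mathbf{Pr}[\Gamma>\gamma-\Delta\mid\text{losses}]\lesssim\varepsilon(\gamma)+\text{negligible}.$$
*If $\gamma\ge D/2$, this probability is negligible.*

*Proof.* We first find many sets of small loss whose signed weight is not too large. We then show, by a second moment argument in the spirit of [12], that their weights are well spread. Finally, we use a few heavy items to reach $t$.

Let $g=\lceil\sqrt H\rceil$ and divide $[-1,1]$ into cells of length $1/g$. For a light item write $u_i=\bar u_i+\tilde u_i$, where $\bar u_i$ is the midpoint of its cell. The two parts are independent. The first is symmetric about zero, and the second is uniform in $[-\frac1{2g},\frac1{2g}]$.

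*Step 1: many sets.* Fix the $\bar u_i$ and put $\gamma'=\gamma-2\Delta$. The function
$$\Psi(\lambda,\theta)=\lambda\gamma'+\frac{\theta^2}2+\sum_{i\in I}\ln\left(1+e^{-\lambda\ell_i+\theta\bar u_i}\right)$$
attains its minimum $\Psi^*$ over $\lambda\ge0$, $\theta\in\mathbb R$ at some point $(\lambda^*,\theta^*)$. Since $\Psi^*\le k\ln2$, we have $\lambda^*=O(L^{-0.97})$ and $|\theta^*|\le2\sqrt k$.

Put $y_i=-\lambda^*\ell_i+\theta^*\bar u_i$. Draw $S\subseteq I$ by including each item independently with probability $q_i=e^{y_i}/(1+e^{y_i})$. The first-order conditions at the minimum say that
$$\mathbf E\,\ell(S)\le\gamma',\qquad\lambda^*\mathbf E\,\ell(S)=\lambda^*\gamma',\qquad\mathbf E\,\bar u(S)=-\theta^*.$$
The negative logarithm of the probability of the drawn set is $\sum_i\ln(1+e^{y_i})-y(S)$. Its mean is $\Psi^*+(\theta^*)^2/2\ge\Psi^*$. Its variance is
$$\sum_i y_i^2q_i(1-q_i)\le\sum_i y_i^2e^{-|y_i|}\le k.$$
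The variances of $\ell(S)$ and $\bar u(S)$ are at most $kH^2$ and $k$.

Apply Chebyshev's inequality to these three variables. With probability at least $\frac23$, the drawn set has individual probability at most $e^{-\Psi^*+3\sqrt k}$ and belongs to
$$\mathcal F=\{S\subseteq I:\ \ell(S)\le\gamma'+3H\sqrt k,\ \ |\bar u(S)|\le5\sqrt k\}.$$
Hence $|\mathcal F|\ge\frac23e^{\Psi^*-3\sqrt k}$.

Round $\lambda^*$ up to a point of $\Lambda$, and round $\theta^*$ towards zero to a multiple of $1/H$. This increases $\Psi$ by at most $L^{0.995}+10$. Summing over the polylogarithmically many possible rounded pairs gives
$$\frac1{|\mathcal F|}\lesssim\sum_{\lambda,\theta}e^{-\lambda\gamma}\prod_{i\in I}\left(1+e^{-\lambda\ell_i+\theta\bar u_i}\right)^{-1}.$$
For $0\le z\le1$ and real $y$,
$$\frac12\left(\frac1{1+ze^y}+\frac1{1+ze^{-y}}\right)=\frac{1+z\cosh y}{1+2z\cosh y+z^2}\le\frac1{1+z},$$
since the inequality is equivalent to $z(1-z)(\cosh y-1)\ge0$. The $\bar u_i$ are independent and symmetric, so each summand has mean at most $e^{-\lambda\gamma}/Z(\lambda)\le1/\Phi(\gamma)$. Therefore

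$$\mathbf E\big[1/|\mathcal F|\big]\lesssim1/\Phi(\gamma). \tag{5}$$

*Step 2: spread.* Given the $\bar u_i$, the family $\mathcal F$ is fixed. The values $u(S)$ modulo $1/g$, for nonempty $S\in\mathcal F$, are uniform and pairwise independent. Indeed, one of any two distinct sets contains an item missing from the other.

Let $U_0=\bigcup_{S\in\mathcal F}[u(S),u(S)+1/M]$, and suppose $|\mathcal F|\ge2$. For a fixed point modulo $1/g$, count the nonempty sets whose intervals cover it. This count has mean $(|\mathcal F|-1)g/M$, and its variance is at most its mean. By Chebyshev's and Markov's inequalities, more than half of the circle is uncovered with probability at most
$$\frac{2M}{g(|\mathcal F|-1)}\le\frac M{|\mathcal F|}.$$
The last bound is trivially valid if $|\mathcal F|=1$. By (5), the set $U_0$ has measure at least $1/(2g)$, except with probability $\lesssim M/\Phi(\gamma)$.

Assume that it has this measure. Since $|\tilde u(S)|\le k/g$, the set $U_0$ lies within distance $O(\sqrt H)$ of zero. Thus some interval of length one contains a part of $U_0$ of measure exactly $\alpha=c_0/H$, for a constant $c_0\in(0,1)$.

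*Step 3: reaching the target.* Fix the weights of the light items. Choose three disjoint groups of $\nu=\lfloor\rho_0H/6\rfloor$ items with losses in $(H,2H]$. Then $\nu\alpha=\Theta(1)$ and $\nu\alpha\le1$.

Except with negligible probability, the first group contains at least $\nu/5$ signed weights in each of $[\frac12,1]$ and $[-1,-\frac12]$. Adding $O(\sqrt H)$ of them moves the center of our interval to within $\frac12$ of $t$. This translates the chosen part of $U_0$ to a set $U_1\subseteq[t-1,t+1]$.

Let $U_2=[t-1,t+1]\cap\bigcup_i(U_1+u_i)$, where $i$ runs through the second group. The function $p(x)=\mathbf{Pr}[x\in U_1+u_i]$ is at most $\alpha/2$, and its integral over $[t-1,t+1]$ is at least $\alpha/2$. Hence
$$\mathbf E|U_2|=\int_{t-1}^{t+1}\big(1-(1-p(x))^\nu\big)\,dx\ge\frac{\nu\alpha}4.$$
Changing one $u_i$ changes $|U_2|$ by at most $\alpha$. By McDiarmid's inequality, $|U_2|\ge\nu\alpha/8$ except with probability $e^{-\nu/32}$.

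Each item of the third group then satisfies $t-u_i\in U_2$ independently with probability at least $\nu\alpha/16$. Except with negligible probability, one of them does. We have obtained a set $S$ with $0\le t-u(S)\le1/M$ and $\ell(S)\le\gamma'+O(H^{3/2})$. By (2) and (3), its defect is at most $\gamma-\Delta$. This proves the first claim.

For the second claim, every set of items with losses at most $L^{1.004}$ has total loss at most $10L^{2.008}\le D/2$. So $\Phi(\gamma)\ge2^{\rho_0L^{1.004}/2}$ for $\gamma\ge D/2$. □

### 2.4 The Nemhauser/Ullmann algorithm as a backup

The algorithm of Nemhauser and Ullmann [13] solves every instance by listing the Pareto-optimal subsets of each prefix of the items. Its running time $T_{\rm NU}$ is linear in their total number, up to a factor polynomial in $n$.

Brunsch and Röglin [6, Theorem 4 of the arXiv version] show that, for arbitrary fixed weights and independent profits in $[-1,1]$ with densities at most $\phi$, the number of Pareto-optimal subsets has second moment $O(n^4\phi^4)$. After halving the profits, this applies to our actual input distributions with $\phi=2/\delta$. Thus $\mathbf E[T_{\rm NU}^2]\le M^A$ for a constant $A$, which we now fix.

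Our algorithms compute the core in time $O(n)$. They then alternate steps of a *core phase* with steps of the Nemhauser/Ullmann algorithm until one of the two returns a solution. Let $T$ be the time of the core phase run alone, with $T=\infty$ if it returns nothing. Since
$$\min\{T,T_{\rm NU}\}\le\min\{T,M^A\}+T_{\rm NU}^2/M^A,$$
Lemma 1 bounds the total expected running time by

$$O(n)+O(L)\,\sup\mathbf E_{\rm ideal}\big[\min\{T,M^A\}\big]. \tag{6}$$

Events of negligible probability contribute $o(1)$ to this expression.

## 3 Algorithm SplitCore: Two Balanced Lists

The core phase runs in rounds with budgets $\gamma=\gamma_0,\gamma_0+\Delta,\dots$, as long as $\gamma\le D$. Each round performs a *search*, which produces feasible subsets of the core and must find one of defect $\Gamma$ whenever $\Gamma\le\gamma$. If the best set found has defect at most $\gamma$, the phase returns it. In that case $\Gamma\le\gamma\le D$, so the set is optimal.

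To search with two lists, we need to halve the loss of the unknown solution and the quantity $\ln Z$ at the same time. We use a variant of Coppersmith's splitting systems (see [17]).

Sort a set $K\subseteq I$ by increasing loss and group consecutive items into pairs, the last of which may be a singleton. For $0\le i\le\lceil|K|/2\rceil$, let $C_i$ contain the first item of each of the first $i$ pairs and the second item, if any, of each other pair. The partitions $(C_i,K\setminus C_i)$ are the *cuts* of $K$.

**Lemma 3.** *Each side $C$ of a cut satisfies $Z_C(\lambda)\le(2Z_K(\lambda))^{1/2}$ for all $\lambda\ge0$. For every $S\subseteq K$, some cut divides $S$ into two parts of loss at most $\ell(S)/2+H$ each.*

*Proof.* The factors of $Z_K$ are nonincreasing and lie in $[1,2]$. So $Z_C$ is at most the product of the odd-numbered factors, which is at most twice the product of the even-numbered ones. This gives the first claim.

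The first and last sets $C_i$ are complementary, and $\ell(S\cap C_i)$ changes by at most $H$ in each step. So it comes within $H$ of $\ell(S)/2$. □

The *two-list search* tries every set $G$ of heavy items containing at most $D/H$ items other than $b$. This includes the heavy part of every set of loss at most $D$. Put $t'=t-u(G)$.

For each cut $(C,C')$ of $I$, the search lists all $V\subseteq C$ and all $V'\subseteq C'$ of loss at most $\gamma/2+H$. These families are closed under taking subsets, so backtracking lists them in polylogarithmic time per set. As in [9], sorting by signed weight and taking prefix minima finds the pair that minimizes
$$\big(\ell(V)-\omega u(V)\big)+\big(\ell(V')-\omega u(V')\big)\quad\text{subject to}\quad u(V)+u(V')\le t'.$$
By (2) and Lemma 3, this finds a set of defect $\Gamma$ whenever $\Gamma\le\gamma$. We call the resulting algorithm SplitCore.

**Theorem 4.** *SplitCore is deterministic and always returns an optimal solution. Under (1), its expected running time is $O(n)+M^{1/2+o(1)}$. In particular, it is $O(n)$ on uniformly random instances.*

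*Proof.* Only the running time remains. For regular losses, there are at most $2(10D+1)^{L^{0.99}}\lesssim1$ choices of $G$. By (4) and Lemma 3, each list has size at most $e^{\lambda(\gamma/2+H)}(2Z(\lambda))^{1/2}$ for every $\lambda\in\Lambda$. So a round takes time $\lesssim\Phi(\gamma)^{1/2}$.

For the first round, choose $\lambda\in\Lambda$ of order $L^{-0.995}$. The product formula for a Poisson process gives $\mathbf E\,Z(\lambda)\le e^{2/\lambda}$. Hence $\mathbf E\,\Phi(\gamma_0)\le e^{\lambda\gamma_0+2/\lambda}\lesssim1$.

A later round is executed only if $\Gamma>\gamma-\Delta$. By Lemma 2, its contribution to (6), given regular losses, is
$$\lesssim1+\varepsilon(\gamma)\Phi(\gamma)^{1/2}\le1+M^{1/2}.$$
There are polylogarithmically many rounds. The last has $\gamma\ge D/2$, so the phase fails to return a solution only with negligible probability. □

## 4 Algorithm MixCore: Filtering by Residues

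Algorithm MixCore uses the same rounds. In each round it alternates the two-list search with a *residue search* and uses the result of whichever finishes first.

Following Howgrave-Graham and Joux [10], the residue search lets the two lists share a set $J\subseteq I$ of items. A solution containing $x$ items of $J$ then has about $2^x$ representations. It should therefore suffice to keep a fraction of about $2^{-x}$ of each list. There are two variants.

- In the *deterministic* variant, $J$ consists of the $\min\{j,k\}$ light items of smallest loss, where $j=\lfloor0.47L/\ln3\rfloor$. This is small enough to verify that no solution is filtered out.
- In the *randomized* variant, $J=I$ and there is no verification.

### 4.1 Residues of balanced subsets

Let $X\subseteq I$ have $x$ items. Put $P=2^x$ and $h_i=\lfloor Pu_i\rfloor$. A subset $X_1\subseteq X$ is *balanced* if
$$\big||X_1|-x/2\big|\le L^{0.9}\qquad\text{and}\qquad|\ell(X_1)-\ell(X)/2|\le\Delta.$$
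Let $\Sigma(X)\subseteq\mathbb Z_P$ be the set of residues $h(X_1)$ of balanced subsets. Put $d=\lceil L^{0.7}\rceil$ and $\tau=2^{-3d}$, so that $1/\tau\lesssim1$.

**Lemma 5.** *Given regular losses, except with negligible probability, every $X\subseteq I$ satisfies $|\Sigma(X)|\ge\tau2^{|X|}$.*

*Proof.* Fix $X$ and number its items $1,\dots,x$. Their residues $h_i$ are independent and uniform in $\mathbb Z_P$. Let $\Sigma_i$ be the set of residues of all subsets of the first $i$ items, so $\Sigma_i=\Sigma_{i-1}\cup(\Sigma_{i-1}+h_i)$.

For $i\le x-d$, given the earlier residues, the expected overlap of these two sets is $|\Sigma_{i-1}|^2/P\le2^{-d}|\Sigma_{i-1}|$. Call such a step *bad* if the overlap exceeds $|\Sigma_{i-1}|/H$. This has conditional probability at most $H2^{-d}$. So the probability that some $X$ has at least $d$ bad steps is at most $4^k(H2^{-d})^d$. This is negligible because $k=O(L^{1.02})$ and $d^2\ge L^{1.4}$.

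Each of the other steps with $i\le x-d$ multiplies the size by at least $2-1/H$. Since $x\le10H$, we get $|\Sigma_x|\ge e^{-6}2^{x-2d}\ge2\tau P$ for every $X$. For $x\le2d$ this holds trivially.

By Hoeffding's inequality, the fraction of unbalanced subsets is at most
$$2e^{-2L^{1.8}/k}+2e^{-2\Delta^2/(kH^2)}\le4e^{-L^{0.74}/5}\le\tau.$$
Discarding them removes at most $\tau P$ residues. □

### 4.2 The residue search

The search tries every heavy part $G$ as before, every $x\in\{0,\dots,|J|\}$, and every cut $(C,C')$ of $I\setminus J$. Fix these choices. Put $t'=t-u(G)$, $P=2^x$ and $h_i=\lfloor Pu_i\rfloor$.

Let $\mathcal L$ be the family of sets $V\subseteq J\cup C$ such that

- $|V\cap J|\le x/2+L^{0.9}$, and
- some cut of $J\cup C$ divides $V$ into two pieces of loss at most $\gamma/4+2\Delta$ each.

Define $\mathcal L'$ in the same way from $C'$. Let $Q$ be the set of integers in $[P(t'-\gamma/\omega)-k,\ Pt']$. Using a set $R\subseteq\mathbb Z_P$ specified below, the search does the following.

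1. Generate all $V\in\mathcal L$ with $h(V)\in R$ and all $V'\in\mathcal L'$ with $h(V')\in Q-R$, both modulo $P$. Remove duplicates.
2. By sorting and binary search, report all pairs of generated sets with $u(V)+u(V')\in[t'-\gamma/\omega,\ t']$.
3. For each reported pair with $V\cap V'=\emptyset$, evaluate the feasible set $G\cup V\cup V'$.

For Step 1, take each cut of $J\cup C$ and list the subsets of loss at most $\gamma/4+2\Delta$ on each side. We call these the *base lists*. Group their members by the number of items from $J$, and sort each group by residue. Since $Q$ is an interval, binary search finds the partners of each piece for each element of $R$. The family $\mathcal L'$ is treated in the same way. We will have $|R|\lesssim1$, so the time is $\lesssim$ the size of the base lists plus the size of the output.

**Correctness.** Suppose $\Gamma\le\gamma$. Write a set of defect $\Gamma$ as $G\cup X\cup Y$, with $X\subseteq J$ and $Y\subseteq I\setminus J$. Take $x=|X|$, and take the cut $(C,C')$ that Lemma 3 gives for $Y$. Assume that

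$$R\cap\big(\Sigma(X)+h(Y\cap C)\big)\ne\emptyset. \tag{7}$$

Then there is a balanced $X_1\subseteq X$ such that $V=X_1\cup(Y\cap C)$ has its residue in $R$. Put $V'=(X\setminus X_1)\cup(Y\cap C')$. Both sets obey the cardinality bound and have loss at most $\gamma/2+\Delta+H$. By Lemma 3, $V\in\mathcal L$ and $V'\in\mathcal L'$. By (2), their total signed weight lies in the interval of Step 2, and so $h(V)+h(V')\in Q$. The optimal set is therefore found.

**Choosing $R$ in the randomized variant.** Draw $\lceil L^2/\tau\rceil$ independent uniform residues. If the conclusion of Lemma 5 holds, (7) fails with probability at most $e^{-L^2}$.

**Choosing $R$ in the deterministic variant.** We use a greedy cover followed by a best rotation, as in Salas [16], who credits the cover to S. Jain.

Compute $\Sigma(X)$ for every $X\subseteq J$ of size $x$. If one of these sets has fewer than $\tau P$ elements, the residue search withdraws and the two-list search completes the round.

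Otherwise, consider the at most $\binom jx2^x\le3^j$ translates $\Sigma(X)+e$ with $e\in\mathbb Z_P$. Repeatedly select a residue lying in the largest number of translates not yet hit. By averaging, each selection hits at least a fraction $\tau$ of them. So $O(j/\tau)$ selections give a set $R_0$ that hits them all. The counts needed for one selection come from one cyclic convolution of length $P$ for each $X$. With fast integer convolution, the total time is $\lesssim3^j$.

Every translate of $R_0$ satisfies (7) for all $X$ and $Y$. We choose as $R$ the translate that minimizes
$$\sum_{\sigma\in R}\Big(|\{V\in\mathcal L:h(V)\equiv\sigma\}|+|\{V'\in\mathcal L':h(V')\in Q-\sigma\bmod P\}|\Big),$$
where a set is counted once for each cut that generates it. Convolving the residue histograms of the base lists gives these values for all translates, in additional time $\lesssim P$. The minimum is at most the average over all translates.

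### 4.3 The cost of a residue search

For $0<y\le1$ define
$$N_y(\mu)=e^{\mu\gamma/2}\prod_{i\in J}\big(1+ye^{-\mu\ell_i}\big)\prod_{i\in I\setminus J}\big(1+e^{-\mu\ell_i}\big)^{1/2}.$$

**Lemma 6.** *Let $\delta\le\delta_0$. Fix regular losses and numbers $\mu_1,\mu_2,\mu_3\in[0,2L^{-0.96}]$. Unless it withdraws, the residue search takes time $\lesssim T_1+T_2$, where the following holds.*

*(a) For every outcome of the weights, the mean of $T_1$ over the algorithm's random choices is*
$$\lesssim3^j\mathbf 1_{\rm det}+N_1(\mu_1)^{1/2}+N_{1/4}(\mu_2)+\Phi(\gamma)/M,$$
*where $\mathbf 1_{\rm det}$ indicates the deterministic variant.*

*(b) $\mathbf E[T_2\mid\text{losses}]\lesssim1+N_y(\mu_3)^2/M$, with $y=1$ in the deterministic variant and $y=\frac12$ in the randomized variant.*

*Proof.* There are $\lesssim1$ choices of $G$, $x$ and $(C,C')$, so it suffices to consider one. Every $V\in\mathcal L$ has loss at most $\gamma/2+4\Delta$ and satisfies $y^{x/2}\le y^{|V\cap J|-L^{0.9}}$. Hence, for $y\in\{\frac14,\frac12,1\}$ and $0\le\mu\le2L^{-0.96}$,

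$$y^{x/2}|\mathcal L|\lesssim e^{\mu\gamma/2}\sum_{V\subseteq J\cup C}y^{|V\cap J|}e^{-\mu\ell(V)}\lesssim N_y(\mu), \tag{8}$$

where the last step uses Lemma 3. The same holds for $\mathcal L'$.

Let $T_1$ be the time for choosing $R$ and for Step 1. By (4) and Lemma 3, a base list has size
$$\lesssim e^{\mu_1\gamma/4}Z_{J\cup C}(\mu_1)^{1/2}\lesssim N_1(\mu_1)^{1/2},$$
and likewise with $C'$. By (3), $|Q|\lesssim1+P/M$. For random residues, or on average over the translates of $R_0$, the number of generated sets is
$$\lesssim\frac{|\mathcal L|+|Q|\,|\mathcal L'|}P\lesssim\frac{|\mathcal L|+|\mathcal L'|}{2^x}+\frac{|\mathcal L'|}M.$$
The first term is bounded by (8) with $y=\frac14$. For the second, $|\mathcal L'|\le\Phi(\gamma)$ because $\gamma/2+4\Delta\le\gamma$. This proves (a).

Let $T_2$ be the number of reported pairs. Fix $(V,V')\in\mathcal L\times\mathcal L'$, not both empty. The variable $u(V)+u(V')$ has density at most $\frac12$ and is independent of $t'$. So it falls into the interval of Step 2 with probability at most $\gamma/\omega\lesssim1/M$. In the randomized variant, the pair is reported only if also $h(V)\in R$, which has probability $\lesssim2^{-x}$ given the weights. Summing over the pairs and applying (8) proves (b). □

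## 5 δ-Correlated Random Instances

It remains to average the bounds of Lemmas 2 and 6 over the losses. Typical losses are not enough for this, since deviations of polynomially small probability can increase the cost polynomially. The next lemma takes all deviations into account. For $z\in(0,1]$ let
$$\begin{aligned}
f_0(z)&=\tfrac12\ln(1+z^{0.94})-0.47\ln(1+z)-0.084\cdot\mathbf 1[z\ge\tfrac12],\\
f_1(z)&=\ln(1+z^{0.76}/4)-0.38\ln(1+z),\\
f_2(z)&=\tfrac12\ln(1+z^{1.52})-0.38\ln(1+z),\\
f_3(z)&=2\ln(1+z^{1.1}/2)-1.1\ln(1+z),
\end{aligned}$$
and define
$$F_m=\sum_{\lambda\in\Lambda}\exp\Big(\sum_{i\in I}f_m(e^{-\lambda\ell_i})\Big).$$

**Lemma 7.** *$\mathbf E[F_m]\le|\Lambda|\lesssim1$ for $m=0,1,2,3$.*

The proof is in the Appendix.

### 5.1 Running time of the deterministic variant

**Theorem 8.** *Deterministic MixCore always returns an optimal solution. Under (1), its expected running time is $O(n)$ on uniformly random instances and $O(n)+(n/\delta)^{0.47+o(1)}$ on $\delta$-correlated instances.*

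*Proof.* Correctness was shown in Section 4.2. MixCore is never slower than SplitCore by more than a constant factor. If $\delta>\delta_0$, which includes the uniform model, then $M=O(n)$ and Theorem 4 applies. So let $\delta\le\delta_0$ and put $c=0.47$.

We bound (6). We may disregard irregular losses and the failure of Lemma 5. The first round, and the event that no round succeeds, are handled as in Theorem 4. Fix regular losses and a later round $\gamma$. Write $\Phi=\Phi(\gamma)$ and $\varepsilon=\varepsilon(\gamma)$.

If $\Phi>M^{2-2c}$, the two-list search bounds the contribution of this round by
$$\lesssim1+\varepsilon\Phi^{1/2}\le1+M\Phi^{-1/2}\le1+M^c.$$

Otherwise we use the residue search. The bound in Lemma 6(a) holds for every outcome of the weights, so we may multiply it by the probability from Lemma 2. The bound in Lemma 6(b) is used as it stands. The contribution of the round is thus

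$$\lesssim1+3^j\mathbf 1_{\rm det}+\varepsilon N_1(\mu_1)^{1/2}+\varepsilon N_{1/4}(\mu_2)+\frac\Phi M+\frac{N_y(\mu_3)^2}M, \tag{9}$$

with $y$ as in Lemma 6(b). Let $\lambda\in\Lambda$ attain the minimum defining $\Phi$, and put $z_i=e^{-\lambda\ell_i}$.

Here $y=1$, $\Phi\le M^{1.06}$, $3^j\le M^{0.47}$ and $2^j\le M^{0.3}$. Moreover,
$$N_1(\lambda)^2=\Phi\prod_{i\in J}(1+z_i)\le M^{1.36}.$$
With $\mu_1=\mu_3=\lambda$, every term of (9) other than $\varepsilon N_{1/4}(\mu_2)$ is therefore at most $M^{0.47}$.

For that term, let $\chi(z)=\frac12\ln(1+z)-\ln(1+z/4)$. This function increases on $[0,1]$, with $\chi(0)=0$ and $\chi(\frac12)>0.084$. We have
$$N_{1/4}(\mu)=\big(e^{\mu\gamma}Z(\mu)\big)^{1/2}\exp\Big(-\sum_{i\in J}\chi(e^{-\mu\ell_i})\Big).$$

Suppose first that at least $j$ light items have $z_i\ge\frac12$. Then $J$ consists of $j$ such items. With $\mu_2=\lambda$ and $\varepsilon\le(M/\Phi)^{1/2}$, we obtain
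$$\varepsilon N_{1/4}(\lambda)\le M^{1/2}e^{-0.084j}\le M^{0.465}.$$

Otherwise $J$ contains every light item with $z_i\ge\frac12$. Take $\mu_2=0.94\lambda$ and use $\varepsilon\le M^{0.47}e^{-0.47\lambda\gamma}Z(\lambda)^{-0.47}$. The factors involving $\gamma$ cancel. Since $z_i^{0.94}\ge z_i$, we get
$$\varepsilon N_{1/4}(0.94\lambda)\le M^{0.47}\exp\Big(\sum_{i\in I}f_0(z_i)\Big)\le M^{0.47}F_0.$$

By Lemma 7, the round contributes $\lesssim M^{0.47}$ after averaging over the losses. Summing over the rounds and applying (6) completes the proof. □

### 5.2 Running time of the randomized variant

**Theorem 9.** *Randomized MixCore always returns a feasible solution. Under (1), its expected running time on $\delta$-correlated instances is $O(n)+(n/\delta)^{0.38+o(1)}$. For every fixed $C$, the solution is optimal with probability $1-O((\delta/n)^C)$, taken over the instance and the algorithm's random choices.*

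*Proof.* For each instance, fix a set of defect $\Gamma$. In the ideal model, the following holds except with negligible probability: the losses are regular, the conclusion of Lemma 5 holds, and (7) holds for this set in every round with $\gamma\ge\Gamma$. On this event, any solution returned is optimal, and a round $\gamma>\gamma_0$ is executed only if $\Gamma>\gamma-\Delta$. Applying Lemma 1 to the conditional error probability of the core phase gives the claimed error bound.

For the running time, repeat the proof of Theorem 8 up to (9), now with $c=0.38$. It remains to bound (9) with $J=I$, $y=\frac12$ and $\Phi\le M^{1.24}$. The term $3^j$ is absent, and $\Phi/M\le M^{0.24}$.

Let $\lambda$ again attain the minimum defining $\Phi$. Take $\mu_1=1.52\lambda$, $\mu_2=0.76\lambda$ and $\mu_3=1.1\lambda$. Using $\varepsilon\le M^{0.38}e^{-0.38\lambda\gamma}Z(\lambda)^{-0.38}$, we obtain
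$$\varepsilon N_1(\mu_1)^{1/2}\le M^{0.38}F_2,\qquad\varepsilon N_{1/4}(\mu_2)\le M^{0.38}F_1.$$
Finally,
$$N_{1/2}(\mu_3)^2/M\le\Phi^{1.1}F_3/M\le M^{0.364}F_3.$$
By Lemma 7, each round contributes $\lesssim M^{0.38}$ in expectation. The theorem follows from (6). □

*Remark.* In [3], the number of items is Poisson with mean $N$, and $B=\beta N$ for a constant $\beta\in(0,\frac12)$. Our bounds hold in that model with $N$ in place of $n$, provided $\delta\ge\exp(-N^{1/5}/2)$. Indeed, except with probability exponentially small in $N$, we have $n=\Theta(N)$ and (1) holds for a suitable $\beta_0$. By the Cauchy–Schwarz inequality and the second moment bound of Section 2.4, the exceptional event adds $o(1)$ to the expected running time.

## A Proof of Lemma 7

Let $f$ be one of the four functions. The product formula for a Poisson process and the substitution $z=e^{-\lambda\ell}$ give
$$\mathbf E\exp\Big(\sum_{i\in I}f(e^{-\lambda\ell_i})\Big)=\exp\left(\frac\rho\lambda\int_{e^{-\lambda H}}^1\big(e^{f(z)}-1\big)\frac{dz}z\right).$$
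For $\lambda\in\Lambda$ we have $\lambda H\ge L^{0.005}\to\infty$. So it suffices to show that the integral over $(0,1]$ is strictly negative.

For $f\le\frac18$ we have $e^f-1\le f+0.53f^2$. The table below gives pointwise bounds on $(0,1]$ and bounds on the two resulting integrals. Each pointwise upper bound is at most $\frac18$.

| $f$ | lower bound | upper bound | $\int_0^1f\,\frac{dz}z\le$ | $\int_0^1f^2\,\frac{dz}z\le$ |
|---|---|---|---|---|
| $f_0$ | $-0.084\cdot\mathbf 1[z\ge\frac12]$ | $0.5z^{0.94}-0.47z$ | $-0.007$ | $0.0061$ |
| $f_1$ | $-0.13z+0.0825z^2$ | $0.25z^{0.76}-0.263z$ | $-0.00213$ | $0.004$ |
| $f_2$ | $-0.38z$ | $0.12z$ | $-0.041$ | $0.0722$ |
| $f_3$ | $z^{1.1}-1.1z$ | $z/8$ | $-0.08$ | $0.02$ |

The pointwise bounds follow from the fact that $\ln(1+z)$ is increasing and 1-Lipschitz on $[0,1]$, together with the following inequalities on that interval:
$$\max\{z\ln2,\ z-z^2/2\}\le\ln(1+z)\le z-0.3z^2,\qquad1\le\frac{(1+z/2)^2}{1+z}\le1+\frac z8.$$

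For the fourth column we use
$$\int_0^1\ln(1+yz^\beta)\frac{dz}z=\frac{\Xi(y)}\beta,\qquad\Xi(y)=\sum_{i\ge1}\frac{(-1)^{i-1}y^i}{i^2}.$$
Here $\Xi(1)=\pi^2/12=0.822467\ldots$. Truncating the alternating series after five and three terms gives $\Xi(\frac14)<0.235907$ and $\Xi(\frac12)<0.4514$. The four integrals are, in order,
$$\Xi(1)\Big(\frac1{1.88}-0.47\Big)-0.084\ln2,\qquad\frac{\Xi(1/4)}{0.76}-0.38\,\Xi(1),$$
$$\Xi(1)\Big(\frac1{3.04}-0.38\Big),\qquad\frac{2\,\Xi(1/2)}{1.1}-1.1\,\Xi(1).$$

For the last column, $|f_2|\le0.38z$ gives $0.0722$. In the other rows, we bound $f^2$ by the sum of the squares of the lower and upper bounds and integrate term by term. This gives at most $0.0049+0.0012$ for $f_0$, at most $0.003002+0.000988$ for $f_1$, and at most $0.012+0.008$ for $f_3$.

In every row, the fourth entry plus $0.53$ times the fifth is negative. □
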